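\documentclass{article}
\usepackage{natbib,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ubar}{\bar u}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Path Estimator: Cardinal Average Utility under Symmetric Heterogeneity and a No-Gap Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fine-tuning a language model for average welfare requires the sizes of utility differences as well as their signs. Aouad, El Gadarri and Farias showed that under symmetric heterogeneity, anonymous pairwise comparisons reveal the order induced by a general population-average utility. We show that they reveal the average utility itself, provided its values fill an interval. The utility difference between two alternatives is then proportional to the \emph{longest path} between them in the graph of majority margins. This formula needs no features, continuity or user identities, and the noise law enters only through the constant of proportionality. A plug-in version is uniformly consistent on random pools of alternatives when utilities have bounded first moments and the average utility has a positive density on an interval. For finite reward classes with regular value distributions, adding comparisons of small edits gives cardinal recovery at a cube-root rate, under a mixing condition on the edits. Finally, we determine the cost of gaps. For Bradley--Terry users with utilities in $[0,B]$ and an outside option of utility zero, the optimal distortion over convex policy classes, given exact margins, is $(1+o(1))\ln B$ under symmetry. Without symmetry it is $\Omega(B)$.
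\end{abstract}

\section{Introduction}

We study how much of a heterogeneous population's average utility can be learned from anonymous comparisons. A user $\beta$ values an alternative $x$, such as a response to a prompt, at $u(x;\beta)$ plus noise. Every label comes from a fresh user. The target is the utilitarian reward $\ubar(x)=\E[u(x;\beta)]$.

For an arbitrary population, such data do not even identify the best alternative \citep{golz}. \citet{aouad} found a way forward. If heterogeneity is symmetric about its mean, the majority always favors the alternative with larger $\ubar$, and their \emph{Sign estimator} recovers this order. For utilities that are linear in known and sufficiently rich features, the order determines $\ubar$ up to scale. For general utilities, it determines $\ubar$ only up to an increasing transformation. As their Appendix~B observes, this is not enough to determine the KL-regularized policies used in alignment.

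\textbf{The Problem: }Can the same kind of data recover $\ubar$ itself? A narrow majority can mean that everyone is almost indifferent. It can also mean that a large average difference is masked by larger disagreement. The amount of disagreement is unknown and changes from pair to pair, so each margin appears to come with its own nuisance parameter. We show that the margins, taken together, can nevertheless determine the cardinal scale.

\subsection{This paper}

Call $x_0,\dots,x_j$ an ascending chain if a majority prefers each alternative to its predecessor. Our main result is the identity
\begin{equation}\label{eq:intro}
\ubar(x)-\ubar(y)\;=\;4\sup_{\substack{\text{ascending chains}\\ y=x_0,\dots,x_j=x}}\ \sum_{i=1}^j\Big(\P(x_i\succ x_{i-1})-\frac12\Big).
\end{equation}
It holds whenever a majority prefers $x$ to $y$, for every symmetric Bradley--Terry population whose average utility has an interval as its range. We make four contributions, all under symmetry.

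\textbf{Cardinal Identification: }Theorem~\ref{thm:ident} proves \eqref{eq:intro} for an arbitrary set of alternatives and any standard Borel space of users. It covers all i.i.d.\ noise with a positive, square-integrable density; only the constant $4$ changes. The margins therefore determine the family of utilitarian fine-tuned policies.

\textbf{The Path Estimator: }A longest-path computation on a random pool is uniformly consistent under a first-moment bound and a positive density for $\ubar$ (Theorem~\ref{thm:pool}). For Bradley--Terry users we bound its error by the covering numbers of the unobserved utilities. Dependence on these numbers is unavoidable (Theorem~\ref{thm:lower}).

\textbf{Polynomial Rates: }Suppose we can also compare alternatives with small edits of themselves. Adding one least-squares term to the Sign loss then recovers $\ubar$ at rate $(\log|\U|/n)^{1/3}$ over a finite reward class $\U$ (Theorem~\ref{thm:edit}). This requires regular value distributions, and edits of a suitable size that mix the value of $\ubar$ diffusively.

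\textbf{The Cost of Gaps: }On an arbitrary finite set of alternatives, exact recovery is impossible. With Bradley--Terry utilities in $[0,B]$, an outside option and exact margins, the optimal worst-case welfare ratio is $(1+o(1))\ln B$ (Theorem~\ref{thm:dist}). This is exponentially smaller than it is without symmetry.

\subsection{Related literature}

The closest work is \citet{aouad}, from which we take the model, the symmetry assumption and the ordinal conclusion. The Sign estimator is a form of the maximum score estimator \citep{manski}, whose cube-root asymptotics are due to \citet{kim}. \citet{golz} introduced the distortion of alignment and showed that its optimal value for unrestricted populations is $(1/2+o(1))B$.

Other routes to the average utility use richer feedback or known structure. \citet{aiyer} show that ranking at resolution $\Delta$ takes $\Theta(\log(1/\Delta))$ repeated comparisons from the same user. \citet{echenique} use response times. \citet{fox} identify the moments of linear random coefficients by differentiating at the origin of a known feature space. \citet{lewbel} uses an observed regressor with a common coefficient and large support. Our identification theorem uses one bit per user and observes no attribute of the alternatives.

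Building a scale by adding small discriminable steps is the idea of \citet{fechner}, and \citet{ng} connects it to utilitarianism. \citet{debreu} obtains cardinal utility when choice probabilities depend only on utility differences, a property that heterogeneity destroys. \citet{he} allow pair-dependent comparability, and \citet{dzhafarov} construct subjective distances as shortest paths. Two observations are, to our knowledge, new here. Under symmetry, every ascending chain gives a \emph{lower} bound on a welfare difference. When there are no gaps, nearly lossless chains always exist.

\section{Problem set-up}

\textbf{Utility Model: }Let $\X$ be any set. A user $\beta$ is a random element of a standard Borel space, such as a finite set, $\R^k$ or $\R^{\mathbb N}$. We use only the consequence that the space $L^1$ of integrable functions of $\beta$ is separable. Each $u(x;\cdot)$ belongs to $L^1$, and we write $\eps(x)=u(x;\beta)-\ubar(x)$. We call $\ubar(x)$ the \emph{level} of $x$.

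A user prefers $x$ to $y$ if $u(x;\beta)+\xi>u(y;\beta)+\xi'$. Here $\xi,\xi'$ are i.i.d., independent of $\beta$, and have a positive, square-integrable density. The density $g$ of $\xi-\xi'$ is the autocorrelation of that density. It is therefore even, positive and continuous, and it is largest at $0$ by Cauchy--Schwarz. Put $\psi=g/g(0)$. The Bradley--Terry model is the case of Gumbel noise, where $g(0)=1/4$ and $\psi(z)=\sech^2(z/2)$.

\textbf{Data: }A label $Y\in\{-1,1\}$ for $(x,y)$ records whether a fresh user prefers $x$. Its distribution is described by the normalized \emph{margin}
\[
m(x,y)=\frac{\P(x\succ y)-1/2}{g(0)} .
\]
If the noise law is unknown, the margins are known up to one common positive factor.

\textbf{Learning Task: }We want $\ubar$ up to an additive constant. Fine-tuning maximizes
\[
\Phi_{\ubar,\gamma}(\pi)=\E_{x\sim\pi}[\ubar(x)]-\gamma D_{KL}(\pi\|\pi^{\rm ref}).
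\]
If $\hat u$ is uniformly within $\eta$ of $\ubar$ plus a constant, then maximizing $\Phi_{\hat u,\gamma}$ loses at most $2\eta$ in $\Phi_{\ubar,\gamma}$, for every $\gamma$ and every policy class. An unknown positive factor only reparametrizes $\gamma$.

\section{The Path Estimator}

\begin{assumption}[Symmetry]\label{ass:sym}
For all $x,y\in\X$, the law of $\eps(x)-\eps(y)$ is symmetric about zero.
\end{assumption}

This holds whenever $\eps$ and $-\eps$ have the same law, as in the Gaussian mixed logit.\footnote{\citet{aouad} state symmetry for one alternative at a time. The proof of their Proposition~2 uses it for differences, which is the form we adopt.} For a pair $(x,y)$, write
\[
Z=u(x;\beta)-u(y;\beta),\qquad \Delta=\E Z,\qquad e=Z-\Delta,\qquad d(x,y)=(\E Z^2)^{1/2}.
\]
We start from the fact that symmetric disagreement can only shrink a margin.

\begin{proposition}\label{prop:att}
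Under Assumption~\ref{ass:sym}, $m(x,y)=w\Delta$, where
\[
w=w(x,y)=\int_0^1\E[\psi(t\Delta+e)]\,dt\in(0,1].
\]
Moreover:
\begin{enumerate}
\item[(i)] for every $\eta>0$ there is $\delta>0$ such that $\E|Z|\le\delta$ implies $w\ge1-\eta$;
\item[(ii)] for every $D<\infty$ there is $\rho>0$ such that $\E|Z|\le 2D$ implies $w\ge\rho$;
\item[(iii)] with Gumbel noise, $w\ge1-d(x,y)^2/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\Psi(z)=\int_0^z\psi$ is odd and bounded, and $m=\E\Psi(\Delta+e)$. Symmetry gives $\E\Psi(e)=0$, and subtracting yields $m=w\Delta$. Next, $\E|t\Delta+e|\le\E|Z|+|\Delta|\le2\E|Z|$. Claims (i) and (ii) follow from Markov's inequality, since $\psi$ is positive and continuous with $\psi(0)=1$. For (iii), use $\psi(z)\ge1-z^2/4$ and $\E(t\Delta+e)^2=t^2\Delta^2+\E e^2\le \E Z^2$.
\end{proof}

A chain $x_0,\dots,x_j$ is \emph{ascending} if $m(x_i,x_{i-1})>0$ for all $i$. Its \emph{weight} is the sum of these margins. The population Path estimator is
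\begin{equation}
\boxed{\ \Lambda(y,x)=\sup\Big\{\sum_{i=1}^j m(x_i,x_{i-1}):\ y=x_0,\dots,x_j=x\text{ is ascending}\Big\}.\ }
\end{equation}
Levels increase along an ascending chain and $w\le1$, so $\Lambda(y,x)\le\ubar(x)-\ubar(y)$.

\subsection{Cardinal Consistency for General Utilities}

A step of a chain loses $(1-w)\Delta$. This loss is small in two cases: users nearly agree on the difference, or the two levels nearly coincide. In the second case the disagreement can be arbitrarily large. The next lemma, a last-exit decomposition, builds a chain from these two kinds of steps.

\begin{lemma}\label{lem:chain}
Let $y_0,\dots,y_M$ have strictly increasing levels. Suppose they are partitioned into at most $K$ classes, with $w\ge1-\eta$ for all pairs in the same class. Then some subsequence from $y_0$ to $y_M$ has at most $2K-1$ steps and satisfies
\[
\sum_{\rm steps}w\Delta\ \ge\ (1-\eta)\big(\ubar(y_M)-\ubar(y_0)\big)-\Gamma,
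\]
where $\Gamma$ is the sum of the $K-1$ largest gaps $\ubar(y_i)-\ubar(y_{i-1})$.
\end{lemma}

\begin{proof}
Start at $y_0$. Jump to the last member of the current class, unless already there. If this is not $y_M$, move to the next element of the list and repeat. A class that has been left never occurs again. There are thus at most $K$ jumps and $K-1$ moves. Each jump loses at most a fraction $\eta$ of its length, and the moves have total length at most $\Gamma$.
\end{proof}

The number of lossy moves does not depend on the length of the list. Their total cost therefore vanishes when the classes are fixed and the levels become dense.

\begin{assumption}[No gaps]\label{ass:gap}
The set $\ubar(\X)$ is an interval.
\end{assumption}

For example, this holds if $\X$ is connected and $\ubar$ is continuous. It places no condition on the deviations $\eps$.

\begin{theorem}\label{thm:ident}
Under Assumptions~\ref{ass:sym} and~\ref{ass:gap},
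\[
\ubar(x)-\ubar(y)=\Lambda(y,x)\qquad\text{whenever }m(x,y)>0 .
\]
The same holds under Assumption~\ref{ass:sym} if $\ubar(\X)$ is only dense in an interval and $\{u(x;\cdot):x\in\X\}$ is totally bounded in $L^1$. Among such populations, the pairwise choice probabilities determine $\ubar$ up to an additive constant if the noise law is known, and up to a positive affine map otherwise.
\end{theorem}

\begin{proof}
It remains to bound $\Lambda$ from below. Fix $\eta>0$ and take $\delta$ from Proposition~\ref{prop:att}(i). Since $L^1$ is separable, $\X$ has a countable partition $A_1,A_2,\dots$ such that $\E|Z|\le\delta$ within each class. Hence $w\ge1-\eta$ within each class.

Let $I=[\ubar(y),\ubar(x)]$ and $A^K=A_1\cup\dots\cup A_K$. Let $S_K$ be the closure of $\ubar(A^K)\cap I$. By Assumption~\ref{ass:gap}, these closed sets increase to $I$. We can therefore fix $K$ such that $x,y\in A^K$ and $I\setminus S_K$ has Lebesgue measure at most $\eta$. In the totally bounded case, take a finite partition; then $S_K=I$ for some $K$.

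Choose a finite list in $A^K$ that runs from $y$ to $x$, has strictly increasing levels, and has a level within $\eta/K$ of every point of $S_K$. A gap of this list meets $S_K$ only within $\eta/K$ of its two ends. Any $K-1$ gaps thus have total length at most $3\eta$. Lemma~\ref{lem:chain} gives
\[
\Lambda(y,x)\ge(1-\eta)\big(\ubar(x)-\ubar(y)\big)-3\eta .
\]
Let $\eta\to0$. The last assertion follows because $m(x,y)=0$ exactly when $\ubar(x)=\ubar(y)$, and because scaling $m$ scales $\Lambda$.
\end{proof}

The classes appear only in the proof. The learner need not know which pairs are uncontroversial, because maximizing over chains finds them. The second case of the theorem covers countable sets of alternatives when, for instance, there are finitely many user types with bounded utilities.

\subsection{The Role of Symmetry}

Assumption~\ref{ass:gap} alone does not identify even the order. Take Gumbel noise and $\X=[0,1]\times\{0,1\}$. Half of the users value $(t,j)$ at $t$. The others value it at $jz$, where $z\in\{-1,2\}$ is distributed so that $\E\tanh(z/2)=0$. Then $\E z\approx0.13$, and the range of $\ubar(t,j)=(t+j\,\E z)/2$ is an interval. Replacing $z$ by $-z$ preserves Assumption~\ref{ass:gap} and every margin, but reverses the order of $(t,0)$ and $(t,1)$.

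\section{Finite-Sample Convergence}

In this section $u$ is jointly measurable, and alternatives are drawn from a distribution $\nu$, such as the reference policy. We use the following sampling version of Assumption~\ref{ass:gap}.

\begin{assumption}\label{ass:pool}
We have $\sup_x\E|u(x;\beta)|\le D<\infty$. For $x\sim\nu$, the level $\ubar(x)$ has a density that is positive on an interval $I=[b,b+B]$ and zero outside it.
\end{assumption}

By Proposition~\ref{prop:att}(ii), $w\ge\rho$ for all pairs, where $\rho>0$ depends only on $D$ and the noise law.

\subsection{A Random Pool of Alternatives}

Draw $N\ge3$ alternatives independently from $\nu$, and collect $r$ labels for each pair. Let $\hat m$ be the empirical margins. For $\alpha\in(0,1)$, set
\[
\tau=\frac1{g(0)}\sqrt{\frac{\ln(N^2/\alpha)}{2r}} .
\]
Draw an edge $y\to x$ of weight $\hat m(x,y)-\tau$ whenever this number is positive. The \emph{Path estimator} $\hat u(x)$ is the largest weight of a path ending at $x$, where the empty path has weight zero. If the graph has a cycle, set $\hat u=0$. Define
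\[
{\rm err}=\max_{x\text{ in the pool}}\big|\hat u(x)-(\ubar(x)-b)\big| .
\]

\begin{theorem}\label{thm:pool}
Suppose Assumptions~\ref{ass:sym} and~\ref{ass:pool} hold.
\begin{enumerate}
\item[(a)] If $N\to\infty$, $r/\ln N\to\infty$ and $\alpha=1/N$, then ${\rm err}\to0$ in probability.
\item[(b)] Suppose also that the noise is Gumbel, the density of $\ubar$ is at least $1/L$ on $I$, and $\X$ can be partitioned into $K$ sets of $d$-diameter at most $\delta$. Then with probability at least $1-2\alpha$,
\[
{\rm err}\le\frac{B\delta^2}4+\frac{8KL\ln(N/\alpha)}{N}+\frac{10K\tau}{\rho}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pool}. The estimator uses none of $K,\delta,L,\rho$, so it adapts to the best partition. Suppose $K=O(\delta^{-k})$ at every scale. This holds if $u(x;\beta)=\langle\phi(x),\beta\rangle$ for an \emph{unobserved} bounded map $\phi:\X\to\R^k$ and a square-integrable $\beta$. Taking $r=N^2$ then gives error $\tilde O(N^{-2/(k+2)})$ from fewer than $N^4$ labels.

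The exponent must deteriorate with the covering dimension $k$, even with unlimited labels.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1/2]$ with the following property. For every $\delta\in(0,1]$ and every countable $\X\subset[0,1]$, there are two populations with Gumbel noise and Gaussian heterogeneity that have identical margins and average utilities
\[
\ubar_1(t)=t,\qquad \ubar_2(t)=t+c\delta^2t^2 .
\]
In both, $\Var(\eps(s)-\eps(t))\le3\delta^2$ for all $s,t\in\X$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $\X=\mathbb Q\cap[0,1]$ shows that a dense range alone does not suffice in Theorem~\ref{thm:ident}.

Now take $N\ge3$ equally spaced points from $0$ to $1$, and $\delta=N^{-1/k}$ with $k\ge1$. In both populations, $\X$ splits into at most $(5/s)^k$ sets of $d$-diameter at most $s$, for every $s\le1$. Indeed, use intervals of length $s/4$ if $s\ge2\delta$, and singletons otherwise. Yet $\ubar_2$ is at distance $\Omega(N^{-2/k})$ from every affine function of $\ubar_1$. Conversely, with exact margins, Lemma~\ref{lem:det} below gives error $O(N^{-2/(k+2)})$ on any pool with these covering numbers and gaps $O(1/N)$. For such pools, the size needed for accuracy $\eta$ is thus between the orders $\eta^{-k/2}$ and $\eta^{-k/2-1}$. We do not close this factor of $1/\eta$, and we do not claim that our label count is optimal.

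\paragraph{Computational implementation.} Given the vote counts, $\hat u$ is computed by one dynamic program in $O(N^2)$ time. If $g(0)$ is unknown, omitting it from $\hat m$ and $\tau$ returns $g(0)\hat u$. Any score that is ordinally equivalent to $\ubar$ extends $\hat u$ beyond the pool: give a new alternative the value of the best pool member not above it, or zero if there is none. For levels in $I$, this adds at most the largest gap of the pool to the error. The Path estimator thus supplies the increasing transformation that the Sign estimator leaves undetermined.

\subsection{Cube-Root Convergence with Small Edits}

A random pool must be large before it contains similar alternatives. A designer can instead produce them, for example by regenerating one sentence of a response. We model this by a Markov kernel $Q$ that is reversible with respect to $\nu$. Let $x_0,x_1,\dots$ be its stationary chain. Let $\U\ni\ubar$ be a finite class of reward models, such as networks with finite-precision weights.

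\begin{assumption}\label{ass:edit}
(i) For each $f\in\U$, the law of $f(x)$ under $\nu$ has a density that lies in $[1/L,L]$ on an interval and vanishes outside it. (ii) Almost surely, $d(x_0,x_1)\le\delta$. (iii) There are an integer $T\ge1$ and $\lambda>0$ such that, for all bounded measurable $G:I\to\R$,
\[
\E\big|G(\ubar(x_T))-G(\ubar(x_0))\big|\ \ge\ \lambda\,\E_{(x,y)\sim\nu^2}\big|G(\ubar(x))-G(\ubar(y))\big| .
\]
\end{assumption}

Condition (iii) asks that edits mix the single number $\ubar(x)$. The chain itself may be reducible: edits need never change the topic or stance of a response. If the level moves as a reflected random walk on $[0,1]$ with uniform steps of order $\delta$, then (iii) holds with $\lambda=1/2$ and $T=O(\delta^{-2})$.

Collect $n$ labeled pairs $(x_i,y_i,Y_i)$ from $\nu^2$ and $n$ labeled edit pairs $(x_i',y_i',Y_i')$ from $\nu\otimes Q$, all independently. Each pair is labeled once. Define
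\[
\hat u^{\rm edit}\in\argmin_{f\in\U}\ -\frac1n\sum_{i=1}^nY_i\sign\big(f(x_i)-f(y_i)\big)+\frac Tn\sum_{i=1}^n\big(2Y_i'-f(x_i')+f(y_i')\big)^2 .
\]
The first term is the Sign loss, so this estimator shares its computational difficulty.

\begin{theorem}\label{thm:edit}
Suppose the noise is Gumbel and Assumptions~\ref{ass:sym}, \ref{ass:pool} and~\ref{ass:edit} hold. Let $a=\ln(2|\U|/\alpha)/n\le1$. With probability at least $1-\alpha$,
\[
\min_{c\in\R}\ \E_{x\sim\nu}\big|\hat u^{\rm edit}(x)-\ubar(x)-c\big|\le C\Big(a^{1/3}+\sqrt{Ta}+\sqrt T\,\delta^3\Big),
\]
where $C$ depends only on $D,L,\lambda$. In particular, if $\delta=a^{1/6}$ and $T=O(\delta^{-2})$, the error is $O(a^{1/3})$.
\end{theorem}

The proof is in Appendix~\ref{app:edit}. The exponent equals the one that \citet{aouad} obtain for the direction of a linear utility. The dimension of the heterogeneity does not appear.

\section{Welfare in the Presence of Gaps}

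We now drop all richness assumptions. Let $\X$ be finite, let the noise be Gumbel, and let $u(x;\beta)\in[0,B]$ with $B>1$. As in \citet{aouad}, $\X$ contains a known outside option $o$ with $u(o;\beta)=0$. Let $\Pi$ be a compact convex set of distributions on $\X$, such as a KL ball around a reference policy. A \emph{rule} maps the exact margins and $\Pi$ to a policy $\hat\pi\in\Pi$. Write $\pi(f)=\E_{x\sim\pi}f(x)$. Following \citet{golz}, the \emph{distortion} of a rule is the worst-case value of $\max_{\pi\in\Pi}\pi(\ubar)/\hat\pi(\ubar)$.

\begin{theorem}\label{thm:dist}
In this setting:
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:sym}, some rule has distortion at most $\ln B+8/3$.
\item[(b)] Under Assumption~\ref{ass:sym}, every rule has distortion at least $(1-o(1))\ln B$ as $B\to\infty$, even if $\Pi$ is a KL ball.
\item[(c)] Without Assumption~\ref{ass:sym}, every rule has distortion $\Omega(B)$.
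\end{enumerate}
\end{theorem}

The rule hedges log-uniformly over an unknown scale, a device familiar from online search \citep{elyaniv}. Symmetry confines that scale to a known window of ratio $B$. Parts (b) and (c) are proved in Appendix~\ref{app:dist}.

\begin{proof}[Proof of (a)]
Symmetry for the pair $(x,o)$ and nonnegativity give $|\eps(x)|\le\ubar(x)$. Averaging over $\pm\eps(x)$,
\[
\ubar(x)\ \ge\ m(x,o)=\E\,\frac{2\sinh\ubar(x)}{\cosh\ubar(x)+\cosh\eps(x)}\ \ge\ \tanh\ubar(x)\ \ge\ \tfrac34\min\{\ubar(x),1\}.
\]
Let $\pi_{\rm low}$ maximize $\pi(m(\cdot,o))$ over $\Pi$, and write the maximum as $\frac34V$. Then $\pi_{\rm low}(\ubar)\ge\frac34V$, and $\pi(\min\{\ubar,1\})\le V$ for every $\pi\in\Pi$. If $V=0$, all policies are optimal, so assume $V>0$.

The signs of the margins reveal the nested upper level sets of $\ubar$. For $q\in(0,1]$, take the smallest such set to which some policy in $\Pi$ gives mass at least $q$, and let $\pi_q$ be a policy maximizing the mass of that set. For $q>1$, let $\pi_q=\pi_{\rm low}$. Define
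\[
\pi_{\rm high}=\frac1{\ln B}\int_{V/B}^V\pi_q\,\frac{dq}q\ \in\Pi .
\]
Let $\pi^*$ be optimal. For $t\ge1$, put $M_t=\pi^*\{\ubar>t\}$, so that $M_t\le V$. Since $\pi_q\{\ubar>t\}\ge q$ for all $q\le M_t$, we have $\ln B\cdot\pi_{\rm high}\{\ubar>t\}\ge M_t-V/B$. Therefore
\[
\pi^*(\ubar)\le V+\int_1^BM_t\,dt\le2V+\ln B\cdot\pi_{\rm high}(\ubar)\le\tfrac83\,\pi_{\rm low}(\ubar)+\ln B\cdot\pi_{\rm high}(\ubar).
\]
The rule mixes $\pi_{\rm low}$ and $\pi_{\rm high}$ with weights proportional to $8/3$ and $\ln B$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

Both parts follow from one deterministic bound.

\begin{lemma}\label{lem:det}
Consider a finite pool with levels in $I=[b,b+B]$. Suppose $w\ge\rho$ and $|\hat m-w\Delta|\le\tau$ for all its pairs. Let $A$ be a subset of the pool, partitioned into at most $K\ge1$ classes within which $w\ge1-\eta$. Let $\Gamma$ be the total length of the $K+1$ longest components of $I\setminus\ubar(A)$. Then for every $x$ in the pool,
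\[
0\le\ubar(x)-b-\hat u(x)\le\eta B+\Gamma+10K\tau/\rho .
\]
\end{lemma}

\begin{proof}
Every edge satisfies $0<\hat m-\tau\le w\Delta$. Hence $\Delta>0$ and the weight of the edge is at most $\Delta$. The graph is therefore acyclic, and $\hat u(x)\le\ubar(x)-b$.

Put $s=2\tau/\rho$. Build a list downward from $x$. If the current level is $t$, add a member of $A$ whose level is highest among those strictly below $t-s$, and stop when there is none. Write this list in increasing order as $y_0,\dots,y_M=x$. Up to endpoints, each of its gaps consists of an interval of length at most $s$ and an interval free of $\ubar(A)$. The same is true of the bottom gap $[b,\ubar(y_0)]$. Any $K+1$ of these gaps thus have total length at most $(K+1)s+\Gamma$.

Place $x$ in its own class and apply Lemma~\ref{lem:chain} with $K+1$ classes. Counting the bottom gap as well, we obtain a chain ending at $x$ with at most $2K+1$ steps and
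\[
\sum w\Delta\ge\ubar(x)-b-\eta B-\Gamma-(K+1)s .
\]
Each step has $w\Delta>\rho s=2\tau$. It is therefore an edge, of weight at least $w\Delta-2\tau$. Finally, $(K+1)s+2(2K+1)\tau\le10K\tau/\rho$.
\end{proof}

By Hoeffding's inequality and a union bound, $|\hat m-m|\le\tau$ holds for all pairs with probability at least $1-\alpha$. We work on this event.

\emph{Part (a).} Fix $\eta>0$ and take the partition $A_1,A_2,\dots$ from the proof of Theorem~\ref{thm:ident}. It can be chosen measurable, because $x\mapsto\E|u(x;\beta)-h(\beta)|$ is measurable for each $h\in L^1$. Let $S_K\subset I$ be the support of the image under $\ubar$ of the restriction of $\nu$ to $A^K$.

The sets $I\setminus S_K$ decrease, and their probability under the law of $\ubar$ is at most $1-\nu(A^K)\to0$. Since the density is positive, their Lebesgue measure also tends to zero. Fix $K$ for which it is at most $\eta$. Let $A$ consist of the pool members in $A^K$. As $S_K$ is compact, with probability tending to one every point of $S_K$ is within $\eta/K$ of $\ubar(A)$. Then $\Gamma\le\eta+2(K+1)\eta/K\le5\eta$. Since $K$ is fixed and $\tau\to0$, Lemma~\ref{lem:det} gives ${\rm err}\le(B+6)\eta$ with probability tending to one.

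\emph{Part (b).} Let $A$ be the whole pool. By Proposition~\ref{prop:att}(iii) we may take $\eta=\delta^2/4$. Put $h=L\ln(N/\alpha)/N$. It suffices to show that $\Gamma\le8Kh$ with probability at least $1-\alpha$. This is immediate if $h>B$. Otherwise, split $I$ into intervals with lengths in $[h,2h]$. There are at most $N$ of them, since $B\le L$. The pool misses each with probability at most $e^{-Nh/L}=\alpha/N$. If none is missed, every component of $I\setminus\ubar(A)$ has length at most $4h$, and $\Gamma\le4(K+1)h\le8Kh$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first choose pairwise variances that make the margins agree. We then show that a Gaussian field has these variances.

\emph{Matching the margins.} Let $\zeta$ be standard normal. If $e\sim\mathcal N(0,v)$, the margin is $\Delta W(\Delta,v)$, where
\[
W(\Delta,v)=\int_0^1\E\,\psi(z\Delta+\sqrt v\,\zeta)\,dz .
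\]
The integrand solves the heat equation with a Schwartz initial condition. Hence $W$ is smooth on $\R\times[0,\infty)$, and we extend it smoothly across $v=0$. We have
\[
\partial_vW(\Delta,v)=\frac{\E\psi'(\Delta+\sqrt v\zeta)}{2\Delta}\quad(\Delta>0),\qquad
\partial_vW(0,v)=\frac{\E[\zeta\psi'(\sqrt v\zeta)]}{2\sqrt v}\quad(v>0),
\]
and $\partial_vW(0,0)=-1/4$. All three are negative, because $\psi'$ is odd and is negative on $(0,\infty)$.

For $0\le t\le s\le1$ and $v\in[0,2]$, consider the equation in $v'$
\begin{equation}\label{eq:match}
(1+\theta(s+t))\,W\big((s-t)(1+\theta(s+t)),\,v'\big)=W(s-t,v).
\end{equation}
At $\theta=0$ it is solved by $v'=v$. By the implicit function theorem and compactness, for all small $|\theta|$ it has a smooth solution $v'=v+\theta R(s,t,v,\theta)$. The function $R$ and its derivatives up to order two are bounded by an absolute constant.

Set $v=\delta^2(1+s-t)$ and $\theta=c\delta^2$, and write $v'=\delta^2V(s,t)$. On the triangle $t\le s$, the function $V$ is within $O(c)$ of $1+s-t$ in $C^2$ norm, uniformly in $\delta$. In particular, $0<V\le3$ for small $c$. Multiplying \eqref{eq:match} by $s-t$ shows that $\ubar_1$ with variances $v$ and $\ubar_2$ with variances $v'$ have the same margins.

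\emph{Realizing the variances.} The function $H(s,t)=V(s,t)-\frac12V(s,s)-\frac12V(t,t)$ vanishes on the diagonal. Integrating its derivatives gives
\[
H(s,t)=\int_t^sa(p)\,dp+\int_t^s\!\!\int_t^s\kappa(p,q)\,dq\,dp,
\]
where
\[
a(p)=\tfrac12(\partial_1V-\partial_2V)(p,p)=1+O(c),\qquad \kappa(p,q)=-\tfrac12\partial_1\partial_2V(p\vee q,p\wedge q)=O(c).
\]
Let $\mathcal A$ be multiplication by $a$ plus the integral operator with kernel $\kappa$. For small $c$, it is positive definite on $L^2[0,1]$. Let $(\omega_t)_{t\in\X}$ be a centered Gaussian family with covariances $\langle\one_{[0,s]},\mathcal A\one_{[0,t]}\rangle$. Then $\Var(\omega_s-\omega_t)=H(s,t)$.

Take further independent variables $\chi_t\sim\mathcal N(0,V(t,t)/2)$, and set $\eps(t)=\delta(\omega_t+\chi_t)$. This gives $\Var(\eps(s)-\eps(t))=\delta^2V(s,t)$ for $s>t$, as the second population requires. The first population is the same construction with $c=0$. The user space $\R^{\X}$ is standard Borel because $\X$ is countable. \qed

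\section{Proof of Theorem~\ref{thm:edit}}\label{app:edit}

The constants $c,C>0$ depend only on $D,L,\lambda$. For $f\in\U$, put $h=f-\ubar$ and $S=\E(h(x_1)-h(x_0))^2$. Let $q$ be the probability that $f$ and $\ubar$ order a pair from $\nu^2$ differently. Ties have probability zero.

\emph{The Sign loss.} Since $\E[Y\mid x,y]=m/2$, the excess Sign loss of $f$ over $\ubar$ has mean $\E[|m|\one\{\text{orders differ}\}]$. We have $|m|\ge\rho|\Delta|$ and $\P(|\Delta|\le t)\le2Lt$. The mean is therefore at least $\rho\int_0^\infty(q-2Lt)_+\,dt=\rho q^2/(4L)$. Each summand is bounded by $2$ and has second moment $4q$. By Bernstein's inequality, with probability at least $1-\alpha/2$, the empirical excess of every $f$ is at least
\[
\frac{\rho q^2}{4L}-C\sqrt{aq}-Ca\ \ge\ cq^2-Ca^{2/3}.
\]

\emph{The square loss.} On an edit pair, let $\Delta_h=h(x')-h(y')$. The excess square loss is $\Delta_h^2-2\Delta_h(2Y'-\Delta)$. Proposition~\ref{prop:att}(iii) gives $|m-\Delta|\le\delta^3/4$, so its mean is at least $S/2-\delta^6/8$. The values of each member of $\U$ lie almost surely in an interval of length $L$. Hence the excess is bounded by $C$ and has second moment at most $CS$. By Bernstein's inequality, with probability at least $1-\alpha/2$, the empirical excess of every $f$ is at least $S/4-C(a+\delta^6)$.

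From now on let $f=\hat u^{\rm edit}$. Its total empirical excess is nonpositive, so
\begin{equation}\label{eq:basic}
q^2+TS\le C\big(a^{2/3}+Ta+T\delta^6\big).
\end{equation}

\emph{The error is nearly a function of the level.} Let $F_f$ and $F_{\ubar}$ be the distribution functions of $f$ and $\ubar$ under $\nu$. The rank difference $|F_f(f(x))-F_{\ubar}(\ubar(x))|$ is at most the probability over $y\sim\nu$ that the orders differ on $(x,y)$, as in \citet{diaconis}. Also, $F_f^{-1}$ is $L$-Lipschitz. With $G(t)=F_f^{-1}(F_{\ubar}(t))-t$, we obtain
\[
\E|h(x)-G(\ubar(x))|\le Lq .
\]

\emph{That function is nearly constant.} The operator $Q$ is self-adjoint on $L^2(\nu)$, and $1-z^T\le T(1-z)$ on $[-1,1]$. This gives the Markov type inequality \citep{ball}
\[
\E(h(x_T)-h(x_0))^2=2\langle h,h-Q^Th\rangle\le2T\langle h,h-Qh\rangle=TS .
\]
Assumption~\ref{ass:edit}(iii) and the last two displays yield
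\[
\E_{\nu^2}|h(x)-h(y)|\le2Lq+\lambda^{-1}\big(\sqrt{TS}+2Lq\big).
\]
The left side is at least $\E|h-\E h|$, so \eqref{eq:basic} completes the proof. \qed

\section{Lower Bounds in Theorem~\ref{thm:dist}}\label{app:dist}

We first show that very different average utilities can have exactly the same margins.

\begin{lemma}\label{lem:same}
Let $\X=\{0,1,\dots,J\}$ with $o=0$ and $J$ sufficiently large. There is a margin matrix $m^*$ with the following property. Suppose $\ubar(0)=0$, $\ubar(J)\le B/2$, and $\ubar(i)-\ubar(i-1)\ge J^3$ for all $i\ge1$. Then $\ubar$ is the average utility of a symmetric population with utilities in $[0,B]$, outside option $0$, and margins $m^*$.
\end{lemma}

\begin{proof}
Let $s$ be a sign vector in $\{-1,1\}^J$, or a step vector $(0,\dots,0,1,\dots,1)$ with between $1$ and $J$ zeros. Consider two equally likely users who value $i\ge1$ at $(1+s_i)\ubar(i)$ and $(1-s_i)\ubar(i)$. Every nonzero utility difference of either user is at least $J^3$ in magnitude. Up to an error of $4e^{-J^3}$, their margins for $i>j\ge1$ are
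\[
m(i,j)=\begin{cases}(1+s_is_j)/2,& s_i,s_j\neq0,\\ 2,&s_i=s_j=0,\\ 0,&s_i=1,\ s_j=0,\end{cases}
\qquad m(i,0)=2-|s_i| .
\]
These limiting vectors lie in $\{0,1,2\}^p$, where $p=\binom{J+1}2$, and they do not depend on $\ubar$.

The limiting vectors affinely span $\R^p$. The sign vectors give all directions with $j\ge1$, because $1$ and the functions $s_is_j$ are linearly independent on the cube. The step vectors give a nonsingular triangular system in the coordinates $(i,0)$. Choose $p+1$ affinely independent limiting vectors, and let $m^*$ be their barycenter.

Append a $1$ to each chosen vector to obtain the columns of a nonsingular integer matrix. By Cramer's rule, its inverse has norm $e^{O(p\ln p)}=e^{o(J^3)}$. Now replace the limiting margins by the exact ones. For large $J$, the weights representing $m^*$ move from $1/(p+1)$ by $o(1/p)$. They remain positive and sum to one. The resulting mixture is symmetric about $\ubar$ and has margins exactly $m^*$.
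\end{proof}

\emph{Part (b).} Put $\ell=\ln B$, $J=\lceil\ell^2\rceil$, $\theta=(\ell-\sqrt\ell)/J$ and $M_i=e^{-i\theta}$. For $1\le j\le J$, let
\[
\ubar_j(i)=iJ^3+\tfrac B4\one\{i\ge j\}.
\]
For large $B$, Lemma~\ref{lem:same} realizes all these functions with the same margins.

Let $\pi^{\rm ref}(i)=e^{-J/M_i}$ for $i\ge1$. The remaining mass, which exceeds $1/e$, goes to $o$. Let $\Pi$ be the KL ball of radius $J+1$. Writing ${\rm Ent}$ for Shannon entropy,
\[
D_{KL}(\pi\|\pi^{\rm ref})=J\sum_{i\ge1}\frac{\pi(i)}{M_i}+\pi(o)\ln\frac1{\pi^{\rm ref}(o)}-{\rm Ent}(\pi).
\]
Thus $\Pi$ contains the policy with mass $M_j$ on $j$ and the rest on $o$. Its welfare in instance $j$ is at least $BM_j/4$. Since ${\rm Ent}(\pi)\le\ln(J+1)$, every $\pi\in\Pi$ satisfies $\sum_{i\ge1}\pi(i)/M_i\le1+o(1)$.

A rule returns the same policy $\pi$ in all $J$ instances; for a randomized rule, take its mean output. In instance $j$, it earns at most the fraction
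\[
\frac{4J^4}{BM_J}+\frac1{M_j}\sum_{i\ge j}\pi(i)
\]
of the optimum. The first term equals $4J^4e^{-\sqrt\ell}=o(1/\ell)$. Since $\theta\to0$, the average of the second term over $j$ is
\[
\frac1J\sum_{i\ge1}\frac{\pi(i)}{M_i}\sum_{j=1}^ie^{-(i-j)\theta}\le\frac{1+o(1)}{J(1-e^{-\theta})}=\frac{1+o(1)}\ell .
\]
Some instance therefore has distortion at least $(1-o(1))\ell$.

\emph{Part (c).} Assume $B>2$. Take $J\ge B$ alternatives besides $o$, with independent utilities uniform on $\{0,1,2\}$, and let $\Pi$ be the whole simplex. The margins of one alternative depend on its utility law only through the means of
\[
f_1(z)=\tanh(z/2),\qquad f_2(z)=\tfrac13\sum_{i=0}^2\tanh((z-i)/2).
\]
On $\{0,1,2\}$, the function $f_2$ is affine and nonconstant, while $f_1$ is strictly concave. Hence the vectors $(1,f_1(z),f_2(z))$ for $z=0,1,2$ form a basis of $\R^3$. Both functions are bounded. We can therefore put a fixed mass $c>0$ on the value $B$ and adjust the other three masses so that both means are preserved.

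Make this change for an alternative that the rule selects with probability at most $1/J$. No margin changes. The optimal welfare is now at least $cB$, while the rule earns at most $1+B/J\le2$. \qed

\end{document}
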